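# Differences between Log-Determinants and Variable Selection in High-Dimensional Canonical Correlation Analysis under a Kurtosis Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the difference of log-determinants that measures the information lost by dropping variables from a canonical correlation analysis of a $q$-dimensional and a $p$-dimensional vector. Both dimensions may be proportional to the sample size $n$. The covariance matrix is an arbitrary unknown positive definite matrix, and the only other distributional assumption is that every linear combination has kurtosis at most $\kappa$. When $(p+q)/n\le c<3/\kappa$, we construct an estimator and bound its error at confidence $1-e^{-l}$ for $l\le n^{1/10}$. The bound has the minimax order if $\kappa>3$ and $l\ge2$. The estimator is built from the median of the zeros of a jackknife polynomial; it is not a polynomial-time procedure. In the same range, all relevant variables are identified with probability $1-\alpha$ once the smallest signal exceeds a constant multiple of $(\sqrt{pl}+l)/n$, where $l=\lceil\log(q/\alpha)\rceil$ and $\alpha\le1/8$. This order is necessary even for normal data. If $(p+q)/n$ tends to a limit above $3/\kappa$, no selection rule is uniformly consistent at any signal strength.

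Key words: Canonical correlation analysis, Heavy tails, Jackknife, Log-determinant, Minimax rate, Variable selection.

## 1. Introduction

Let $z=(x',y')'$ consist of a $q$-dimensional vector $x$ and a $p$-dimensional vector $y$, with mean $\mu$ and positive definite covariance matrix $\Sigma$. We observe $n$ independent copies of $z$. For $j\subset\omega=\{1,\dots,q\}$, let $x_j$ be the corresponding subvector, and put $\Sigma_{yy\cdot j}=\Sigma_{yy}-\Sigma_{jy}'\Sigma_{jj}^{-1}\Sigma_{jy}$. Our subject is the difference

$$\delta_j=\log|\Sigma_{yy\cdot j}|-\log|\Sigma_{yy\cdot\omega}|.\tag{1}$$

It vanishes exactly when the variables outside $j$ are redundant in canonical correlation analysis (CCA); see Fujikoshi (1985). For normal data, fixed $q$ and $p/n\to c<1$, Yanagihara *et al.* (2014) evaluated the sample version of (1) and derived conditions for the consistency of log-likelihood-based information criteria.

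Redundancy is a property of second moments, and without normality it implies no independence. We ask how well it can be detected when both sets of variables are large and only a moment bound is available.

- Kurtosis framework: for a fixed $\kappa\ge3$, the law of $z$ belongs to the class $\mathcal P_\kappa$ defined by

$$E[\{v'(z-\mu)\}^4]\le\kappa\,(v'\Sigma v)^2\quad\text{for all }v,\tag{2}$$

and for a fixed $c>0$ the dimensions satisfy

$$p+q\le cn,\qquad \kappa c<3.\tag{3}$$

We do not assume linear regression functions, independent components, sparsity, low rank or a bounded condition number. Within this framework we determine the order of the best error in estimating (1), for $\kappa>3$ and error probabilities down to $\exp(-n^{1/10})$. As an application, the true model can be found among all $2^q$ candidates with a signal of the order required for normal data. The constant $3$ in (3) cannot be increased.

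Several authors have continued the work of Yanagihara *et al.* (2014) with only $p$ growing. Fukui (2015) considered nonnormal distributions, and Oda *et al.* (2017; 2019) obtained non-null distributions and strong consistency. Bai *et al.* (2023) let both dimensions grow in multivariate regression, assuming independent standardized error components and signals bounded away from zero. Cai *et al.* (2015) estimated a log-determinant under normality. Laha and Mukherjee (2021) studied support recovery in sparse CCA with sub-Gaussian tails and bounded eigenvalues.

Without a model, Kong and Valiant (2018) estimated a multiple correlation under fourth moments when the covariance matrix of the regressors is known. Chang *et al.* (2023) treated a regression coefficient with unknown covariance, in dimensions up to about $n^{2/3}$. Such results do not settle the selection problem. A variance bound of order $1/n$ does not survive a union bound over $q\asymp n$ variables. The usual remedy is the median of means (see Devroye *et al.*, 2016), but it needs about $\log q$ disjoint subsamples, each with more than $p+q$ observations.

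Our remedy does not split the sample. We construct a nearly unbiased estimator of the polynomial $\xi\mapsto(\xi-\delta_j)^l$ and take the median of its zeros. Second moments of the coefficients then give exponential tails. The bias correction is related to the U-statistic expansions of an inverse Gram matrix in Liu *et al.* (2017).

Section 2 defines the estimator and states the error bounds. Section 3 treats variable selection. The proofs are collected in the Appendix.

## 2. Main Results

Fix $j\ne\omega$. Let $\bar q$ be the number of omitted variables, and let $k=\min(p,\bar q)$. Let $\rho_1,\dots,\rho_k$ be the canonical correlations between the omitted variables and $y$, after linear regression on $x_j$. Then $\delta_j=-\sum_a\log(1-\rho_a^2)$. Define

$$\tau_j=\sum_{a=1}^k\rho_a,\qquad \varepsilon_l(\tau)=\tau\sqrt{\frac ln}+\frac{\sqrt{lp\bar q}}{n}+\frac{lk}{n}.\tag{4}$$

The positive integer $l$ specifies the confidence level. The estimator is built in three steps, and it does not use $\kappa$ or $c$.

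*Step 1: a jackknife operator.* Let $u$ be one of

$$u^{(0)}=(1,x_j')',\quad u^{(1)}=(1,x')',\quad u^{(2)}=(1,x_j',y')',\quad u^{(3)}=(1,x',y')',$$

with observations $u_1,\dots,u_n$. We work with functions of a subsample $\mathcal I\subset\{1,\dots,n\}$. For $s>0$, put

$$B_s(\mathcal I)=sI+\frac1n\sum_{i\in\mathcal I}u_iu_i',\qquad (\mathcal L_sG)(\mathcal I)=sG(\mathcal I)+\frac1n\sum_{i\in\mathcal I}u_iu_i'\,G(\mathcal I\setminus\{i\}).$$

Let $\eta=1/\log n$ and $t=\lceil n^{7/8}\rceil$. For a scalar function $F$, define

$$\begin{gathered}G_{s,0}=B_s^{-1}F,\qquad G_{s,h+1}=G_{s,h}+\eta B_s^{-1}(FI-\mathcal L_sG_{s,h}),\\ \Lambda F=\int_0^\infty\Big\{\frac{\dim u}{1+s}F-\operatorname{tr}G_{s,t}\Big\}ds.\end{gathered}\tag{5}$$

Write $\Lambda_i$ for the operator belonging to $u^{(i)}$, and set $\Delta=\Lambda_1+\Lambda_2-\Lambda_0-\Lambda_3$. With $t=0$, $\Delta$ would be multiplication by the usual difference of sample log-determinants. The iteration is designed to make $\Delta$ multiply expectations by $\delta_j$.

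*Step 2: the median of the zeros.* Evaluate $(\xi-\Delta)^l1$ at the whole sample. This gives a monic polynomial of degree $l$ in $\xi$. Let $\tilde\delta$ be the $\lceil l/2\rceil$th smallest real part of its zeros, counted with multiplicity. If a required integral diverges, set $\tilde\delta=0$. (For a scalar mean, the analogous polynomial is a high derivative of $\prod_i(\xi-x_i)$. Hoskins and Steinerberger (2022) studied the limiting positions of its zeros.)

*Step 3: deletion of a few observations.* Let $a_n=\lfloor6l/\log n\rfloor$. Let $\tilde\delta_{-D}$ be the result of Steps 1 and 2 for the smaller sample obtained by deleting the observations in $D$. Our estimator is

$$\hat\delta_j=\min_{\#D_1\le a_n}\ \max_{\#D_2\le a_n}\tilde\delta_{-(D_1\cup D_2)}.\tag{6}$$

Its error is bounded in the following theorem (proved in Appendix A).

**Theorem 1** *There are constants $C$ and $n_0$, depending only on $\kappa$ and $c$, with the following property. If (3) holds, $n\ge n_0$ and $1\le l\le n^{1/10}$, then for every $P\in\mathcal P_\kappa$,*

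$$P\{|\hat\delta_j-\delta_j|>C\varepsilon_l(\tau_j)\}\le e^{-l}.\tag{7}$$

The canonical correlations may be arbitrarily close to one, so $\delta_j$ need not be bounded. For fixed $l$ and a redundant block, the error is $O_p(1)$ even when $p$ and $\bar q$ are both proportional to $n$. Adding up the error bounds for single variables would give only $O_p(\sqrt n)$.

The next theorem (proved in Appendix B) shows that neither (4) nor the constant in (3) can be improved. Put

$$\pi_n=\Pr\{\mathrm{Binomial}(n,3/\kappa)\le p+q-2\}.$$

If $\liminf\kappa(p+q)/n>3$, then $\pi_n\to1$.

**Theorem 2** *Let $\check\delta$ be any estimator of $\delta_j$.*

1. *Suppose that $\kappa>3$, (3) holds, $2\le l\le n^{1/10}$ and $0\le\tau\le k/2$. For $n\ge n_0$, there is $P\in\mathcal P_\kappa$ with $\varepsilon_l(\tau_j)\le C\varepsilon_l(\tau)$ and*
$$P\{|\check\delta-\delta_j|\ge\varepsilon_l(\tau)/C\}>e^{-l}.$$
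*Here $C$ and $n_0$ depend only on $\kappa$ and $c$.*
2. *For all $\kappa\ge3$, $n$, $p$, $q$ and $L>0$, we have $\sup_{P\in\mathcal P_\kappa}P(|\check\delta-\delta_j|>L)\ge\pi_n/2$.*

## 3. Application

### 3.1. The Redundancy Model without Normality

Let $j_*$ index the nonzero rows of $\Sigma_{xx}^{-1}\Sigma_{xy}$. Then $\delta_j=0$ if and only if $j\supset j_*$. All subsets of $\omega$ are candidates, including the empty set. Define

$$\mathcal P_\kappa(\delta)=\{P\in\mathcal P_\kappa:\ \delta_j\ge\delta\text{ whenever }j\not\supset j_*\}.$$

We seek the smallest $\delta$ for which $j_*$ can be identified throughout this class. Variables in $y$ are treated by exchanging the two sets.

### 3.2. Log-Likelihood-Based Criteria

Changing the penalty of a classical criterion does not solve this problem. Take $q=1$, $\kappa>3$ and $p/n\to c\in(0,3/\kappa)$. A criterion with a nonrandom penalty retains $x_1$ when $-\log(1-R^2)$ exceeds a threshold, where $R$ is the sample multiple correlation of $x_1$ with $y$. For normal data with $\delta_\emptyset=\delta$, this statistic converges to $\delta-\log(1-c)$.

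Now multiply a standard normal vector by an independent Bernoulli variable with mean $3/\kappa$. The resulting law lies in $\mathcal P_\kappa$, and $x_1$ is redundant. Let $N_1\approx3n/\kappa$ be the number of nonzero observations. The total sum of squares of $x_1$ is $N_1(1+o_p(1))$, and its residual sum of squares is at most a $\chi^2_{N_1-p}$ variable. Hence the statistic is at least $-\log(1-\kappa c/3)-o_p(1)$. No nonrandom penalty is consistent for both laws when

$$\delta<\log\frac{1-c}{1-\kappa c/3}.$$

### 3.3. Conditions for Exact Selection

For $0<\alpha\le1/8$, put

$$l=\lceil\log(q/\alpha)\rceil,\qquad\lambda_n=\frac{\sqrt{pl}+l}{n}.$$

We insert (6) into the kick-one-out rule of Nishii *et al.* (1988):

$$\hat j=\{a\in\omega:\hat\delta_{\omega\setminus\{a\}}>C_1\lambda_n\}.$$

This yields the following theorem (proved in Appendix C).

**Theorem 3**

1. *There are $C_1$ and $n_0$, depending only on $\kappa$ and $c$, such that if (3) holds, $n\ge n_0$ and $l\le n^{1/10}$, then $P(\hat j\ne j_*)\le\alpha$ for every $P\in\mathcal P_\kappa(5C_1\lambda_n)$.*
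2. *If $p\le n$ and $l\le n$, every selection rule errs with probability greater than $\alpha$ for some normal law in $\mathcal P_\kappa(\lambda_n/8)$ with at most one relevant variable.*
3. *For all $n$, $p$, $q$ and $\delta>0$, the worst error probability of every selection rule over $\mathcal P_\kappa(\delta)$ is at least $\pi_n/2$.*

Suppose, for example, that $p/n\to c_1>0$ and $q/n\to c_2>0$. If $c_1+c_2<3/\kappa$, the smallest signal permitting uniformly consistent selection has order $\sqrt{(\log n)/n}$, as it does under normality. If $c_1+c_2>3/\kappa$, no signal is large enough.

When the true model has bounded size, $q$ may greatly exceed $n$ (see Appendix C).

**Corollary 1** *Fix an integer $q_0\ge1$. Suppose that $p\le cn$, $\kappa c<3$, and $l=\lceil\log\{(q+1)^{2q_0}/\alpha\}\rceil\le n^{1/10}$. For $n\ge n_0$, some rule has error probability at most $\alpha$ for every $P\in\mathcal P_\kappa(C(\sqrt{pl}+l)/n)$ with $\#j_*\le q_0$. Here $C$ and $n_0$ depend only on $\kappa$, $c$ and $q_0$.*

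These results describe statistical limits. The recursion (5) visits superpolynomially many subsamples, and we do not know a fast procedure with the same guarantees. We have not determined the best constants in the rates or the behavior at the boundary $\kappa(p+q)/n\to3$.

## Appendix

Constants $C$ may change from line to line and depend only on $\kappa$ and $c$. In the proofs of upper bounds, $n$ is sufficiently large, and all $O$ and $o$ terms are uniform in $p,q,j,l$ and $P$. The operator, Frobenius and nuclear norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. A prime denotes transposition without conjugation. We write $\varepsilon=\varepsilon_l(\tau_j)$ and $k'=\max(p,\bar q)$, so that $\varepsilon\ge1/n$ and $kk'=p\bar q$.

### A. Proof of Theorem 1

Let $d=p+q+1$ and $w=(1,(z-\mu)'\Sigma^{-1/2})'$, so that $E[ww']=I_d$. For a unit vector $v$, write $v'w=a+bY$ with $Y$ standardized and $a^2+b^2=1$. Then

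$$\mathrm{Var}\{(v'w)^2\}\le(2|ab|+b^2\sqrt{\kappa-1})^2\le\kappa+3.\tag{A.1}$$

Let $\tilde w$ be an independent copy of $w$. For any complex matrix $U$, Minkowski's inequality and the singular value decomposition give

$$E|Uw|^4\le C\|U\|_F^4,\quad E|w'U\tilde w|^4\le C\|U\|_F^4,\quad \|U\|_w:=(E|w'Uw|^2)^{1/2}\le C\|U\|_1.\tag{A.2}$$

Write $u^{(i)}=L_iw$, and let $P_i$ be the orthogonal projection onto the row space of $L_i$. Put $\sigma_1=\sigma_2=1$ and $\sigma_0=\sigma_3=-1$. After exchanging the labels 1 and 2 if necessary, the projections $P_1-P_0$ and $P_3-P_2$ have rank $k$, while $P_2-P_0$ and $P_3-P_1$ have rank $k'$.

For a complex symmetric matrix $Z$, define

$$\psi(Z)=\min\Big\{\frac1{1+\|Z\|},\ \min_{i}\min_{|\zeta|\le1}s_{\min}(I+\zeta P_iZP_i)\Big\},$$

where $s_{\min}$ is the smallest singular value. This function is 1-Lipschitz in the operator norm, and $\psi(\zeta Z)\ge\psi(Z)$ for $|\zeta|\le1$. On the star-shaped open set $\{\psi>0\}$ we have the holomorphic functions

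$$T(Z)=\sum_i\sigma_i\log\det(I+P_iZP_i),\qquad T(0)=0,$$

$$G_i=P_i(I+P_iZP_i)^{-1}P_i,\qquad R_i=(I+P_iZ)^{-1}=I-G_iZ,\qquad M=\sum_i\sigma_iG_i.$$

Let $df[H]$ denote the derivative of $f$ in the direction $H$. Since $G_i=R_iP_i=P_iR_i'$,

$$\begin{gathered}dT[H]=\operatorname{tr}(MH),\qquad dG_i[H]=-G_iHG_i,\qquad d(ZR_i)[H]=R_i'HR_i,\\ G_a-G_b=R_a(P_a-P_b)R_b',\qquad R_a-R_b=R_b(P_b-P_a)ZR_a.\end{gathered}\tag{A.3}$$

In particular, $G_1-G_0$ and $G_3-G_2$ have rank $k$. Wherever $\psi$ is bounded below by a constant, it follows that

$$\|M\|_1\le Ck,\qquad\|dM[H]\|_1\le Ck\|H\|.\tag{A.4}$$

The $\rho_a$ are the cosines of the principal angles between the ranges of $P_1-P_0$ and $P_2-P_0$. Hence $M_0=M(0)$ has eigenvalues $\pm\rho_a$ and zeros, and $\|M_0\|_1=2\tau_j$.

The main estimate is the following lemma (proved in Appendix D).

**Lemma A.1** *Assume (2), (3), $l\le2n^{1/10}$, and $|w|^2\le2n^{8/5}$ almost surely. Let $V_i$ be the value of $(\Delta-\delta_j)^i1$ at the whole sample. There is an event $\Omega$ with $P(\Omega^c)\le e^{-n/C}$ on which $V_1,\dots,V_l$ are well defined, and*

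$$E[|V_i|1_\Omega]\le(C\varepsilon)^i\qquad(1\le i\le l).$$

First suppose that the assumptions of the lemma hold. Write the zeros in Step 2 as $\delta_j+\varepsilon\zeta_a$. The $\zeta_a$ are the zeros of the monic polynomial $\sum_i\binom li(-\varepsilon)^{-i}V_i\zeta^{l-i}$, where $V_0=1$. Jensen's formula on the unit circle gives

$$\prod_{a=1}^l\max(1,|\zeta_a|)\le\sum_{i=0}^l\binom li\varepsilon^{-i}|V_i|.$$

If $|\tilde\delta-\delta_j|>L\varepsilon$ with $L\ge1$, at least $l/2$ factors on the left exceed $L$. For a sufficiently large constant $L$, Markov's inequality yields

$$P(|\tilde\delta-\delta_j|>L\varepsilon)\le(1+C)^lL^{-l/2}+P(\Omega^c)\le e^{-9l}.\tag{A.5}$$

For a general $P\in\mathcal P_\kappa$, let $P^\circ$ be $P$ conditioned on $|w|^2\le n^{8/5}$. By (A.2), the excluded event has probability $O(n^{-6/5})$. The Cauchy–Schwarz inequality then gives $E^\circ[ww']=I+H$ with $\|H\|=O(n^{-3/5})$. Thus $P^\circ\in\mathcal P_{\kappa+o(1)}$, and its standardized vector has squared length at most $(1+o(1))n^{8/5}$. By (A.3) and (A.4), its parameters satisfy

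$$|\delta_j^\circ-\delta_j|=|T(H)|\le\|H\|(2\tau_j+Ck\|H\|)\le C\varepsilon,$$

$$2\tau_j^\circ=\|(I+H)^{1/2}M(H)(I+H)^{1/2}\|_1\le C(\tau_j+kn^{-3/5}).$$

In particular, $\varepsilon_l(\tau_j^\circ)\le C\varepsilon$.

Let $D_0=\{i:|w_i|^2>n^{8/5}\}$. Then

$$P(\#D_0>a_n)\le(Cn^{-1/5})^{a_n+1}\le e^{-l}/2.$$

Condition on a value of $D_0$ with $\#D_0\le a_n$. For each fixed $D$ with $\#D\le a_n$, the observations outside $D_0\cup D$ form a sample from $P^\circ$. Inequality (A.5) applies to that sample, with slightly larger $\kappa$ and $c$. There are at most $e^{7l}$ choices of $D$. So, except with probability $e^{-2l}$, every $\tilde\delta_{-(D_0\cup D)}$ lies within $C\varepsilon$ of $\delta_j$.

On this event, the choice $D_1=D_0$ bounds (6) from above, and the choice $D_2=D_0$ bounds it from below. Since $e^{-l}/2+e^{-2l}\le e^{-l}$, this proves (7).

### B. Proof of Theorem 2

Part 1 uses a mixture argument as in Ingster *et al.* (2010) and a contamination argument as in Devroye *et al.* (2016).

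*A normal mixture.* Consider jointly normal vectors of dimensions $k\le k'\le n$, with identity covariance matrices and cross-covariance $\rho O$, where $OO'=I_k$ and $\rho^2\le1/2$. Let $\mathsf R$ be the likelihood ratio of $n$ observations against $\rho=0$, averaged over a uniformly distributed $O$. For an independent copy $\tilde O$, Gaussian integration gives

$$E_0\mathsf R^2=E\det(I-\rho^2O\tilde O')^{-n}\le e^{nk\rho^4}E\exp\{n\rho^2\operatorname{tr}(O\tilde O')\}.$$

Represent $O$ as the polar factor of a standard normal $k\times k'$ matrix $\Gamma$. Then $E[\Gamma\mid O]=\bar sO$, where $\bar s$ is the mean of a randomly chosen singular value. The second and fourth moments of that singular value are $k'$ and $k'(k'+k+1)$, so Hölder's inequality gives $\bar s^2\ge k'/3$. By Jensen's inequality, $Ee^{h\operatorname{tr}(O\tilde O')}\le e^{3h^2k/(2k')}$. Therefore

$$E_0\mathsf R^2\le\exp(3n^2\rho^4k/k').\tag{B.1}$$

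Apply this to $y$ and the omitted variables, with $x_j$ independent of both, and take $\rho^2=\sqrt{lk'/k}/(3n)$. Then $E_0\mathsf R^2\le e^{l/3}$. A test of size at most $e^{-l}$ has average power at most $e^{-l/3}<1-e^{-l}$. The null law has $\delta_j=0$, and the alternatives satisfy

$$\delta_j\ge\frac{\sqrt{lkk'}}{3n},\qquad \tau_j\sqrt{\frac ln}\le\frac12\Big(k\rho^2+\frac{lk}n\Big).$$

This proves part 1 when the middle term of (4) is at least $\varepsilon_l(\tau)/2$.

*Contamination.* Let $\Sigma(\rho)$ be the correlation matrix in which $k$ disjoint pairs have correlation $\rho$ and all other correlations vanish. Each pair consists of an omitted variable and a component of $y$. Put $\rho=\tau/k$, $\pi=l/(4n)$, $h=h_0/\sqrt\pi$, and

$$P^{(0)}=N(0,\Sigma(\rho)),\qquad P^{(1)}=(1-\pi)P^{(0)}+\pi N(0,h\Sigma(1)).$$

Since $\Sigma(1)\preceq2\Sigma(\rho)$, the kurtoses under $P^{(1)}$ are at most $3(1+4h_0^2)/(1-\pi)^2$. This is at most $\kappa$ for a small constant $h_0$ and large $n$.

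The correlation matrix of $P^{(1)}$ is $\Sigma(\rho+g)$, where $g=\pi h(1-\rho)/(1-\pi+\pi h)\asymp\sqrt{l/n}$. Hence $\tau_j=\tau+kg$ under $P^{(1)}$, and the two values of $\delta_j$ differ by at least $2\tau g+kg^2$. Every event has probability under $(P^{(1)})^n$ at least $e^{-l/2}$ times its probability under $(P^{(0)})^n$. For $l\ge2$, no test therefore has both error probabilities at most $e^{-l}$. This proves part 1 in the remaining case.

*Part 2.* Assume $1\notin j$, and let $v=(x_2,\dots,x_q,y_1,\dots,y_{p-1})'$. Take $x_1$, $v$ and $e$ independent and standard normal, and set

$$y_p=b_1x_1+b'v+\sigma e,\qquad b=(b_2,\dots,b_{p+q-1})'.$$

Multiply the whole vector $z$ by an independent Bernoulli variable with mean $3/\kappa$. The resulting law lies in $\mathcal P_\kappa$, and

$$\delta_j=\log\Big(1+\sigma^{-2}\sum_{a\in\omega\setminus j}b_a^2\Big).\tag{B.2}$$

Give $b$ the prior $N(0,h^2I)$. Let $\mathbf V$, $\mathbf x$ and $\mathbf e$ collect the values of $v'$, $x_1$ and $e$ in the nonzero observations. With probability $\pi_n$, $\mathbf V$ has full row rank. On that event, the parameters $(b_1,b,\sigma)$ and $(b_1^*,b^*,\sigma^*)$ produce identical data if

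$$b^*=b+\mathbf V'(\mathbf V\mathbf V')^{-1}\{(b_1-b_1^*)\mathbf x+(\sigma-\sigma^*)\mathbf e\}.\tag{B.3}$$

Put $b^*=b$ off that event. Let $h\to\infty$ with $b_1-b_1^*$, $\sigma$ and $\sigma^*$ fixed. The shift in (B.3) depends on neither $b$ nor $h$. Thus, up to a vanishing total variation distance, $b^*$ also follows the prior and is independent of the Bernoulli and normal variables.

Take $b_1=b_1^*=h$, $\sigma=1$ and $\sigma^*=e^{-2L}$. The two values of (B.2) differ by $4L+o_p(1)$. The two Bayes probabilities of an error exceeding $L$ therefore sum to at least $\pi_n-o(1)$, which proves part 2.

### C. Proofs of Theorem 3 and Corollary 1

For $j=\omega\setminus\{a\}$, we have $k=1$ and $\tau_j\le\sqrt{\delta_j}$. By Theorem 1, with probability at least $1-qe^{-l}\ge1-\alpha$,

$$|\hat\delta_j-\delta_j|\le\delta_j/2+C_1\lambda_n\tag{C.1}$$

for all these $j$. The estimate is at most $C_1\lambda_n$ if $a\notin j_*$, and at least $3C_1\lambda_n/2$ otherwise. This proves part 1.

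For part 2, put $\delta=\lambda_n/8$ and $\rho^2=1-e^{-\delta}\le1/4$. Let $\mathsf R_a$ be the likelihood ratio of Appendix B with $k=1$ and $k'=p$, when only $x_a$ is correlated with $y$. From (B.1) and the bound $E_0\mathsf R_a^2\le(1-\rho^2)^{-n}$,

$$\log E_0\mathsf R_a^2\le\min(n\delta,3n^2\delta^2/p)\le l/4.$$

Under the standard normal law, the $\mathsf R_a$ are conditionally independent with mean one, given the observations of $y$. So their average has variance at most $e^{l/4}/q$. Suppose that a rule has error probability at most $\alpha$ for all these laws. Applying the Cauchy–Schwarz inequality to the event that it selects a nonempty set gives

$$9/16\le(1-2\alpha)^2\le\alpha e^{l/4}/q\le e^{1-3l/4}.$$

This is false, because $l\ge3$.

For part 3, use (B.3) with $\sigma=\sigma^*=1$, $b_1=0$ and $b_1^*=e^{\delta}$. By (B.2), both laws belong to $\mathcal P_\kappa(\delta)$ with prior probability tending to one as $h\to\infty$. Their true models differ, so the two Bayes error probabilities sum to at least $\pi_n-o(1)$.

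For Corollary 1, consider sets $j$ and $j_1\not\subset j$, both of size at most $q_0$. Theorem 1, applied to $(x_{j\cup j_1}',y')'$ with a slightly larger $c$, estimates $\delta_j-\delta_{j\cup j_1}$. By a union bound, the analogue of (C.1) holds for all pairs with probability at least $1-\alpha$, where $C_1$ now depends on $q_0$. Accept $j$ if all its estimates are at most $C_1(\sqrt{pl}+l)/n$. On the event just described, every $j\supset j_*$ is accepted, and every other $j$ is rejected through $j_1=j_*$. The smallest accepted set is therefore $j_*$.

### D. Proof of Lemma A.1

We show that the second moment of $V_i$ is essentially bounded by that of $T(Z)^i$, for a complex Gaussian matrix $Z$.

Put $r_0=\sqrt{\kappa c/3}$, and fix $r\in(r_0,1)$ and $\varrho\in(1,1/r)$. Let $X$ be the centered real symmetric Gaussian matrix with

$$E[X_{ab}X_{ef}]=n^{-1}E[w_aw_bw_ew_f].$$

Let $Z=\varrho(X_1+\sqrt{-1}X_2)/\sqrt2$, where $X_1$ and $X_2$ are independent copies of $X$. The law of $Z$ is invariant under multiplication by complex numbers of modulus one. The next lemma is proved in Appendix E.

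**Lemma D.1** *Under the assumptions of Lemma A.1, there is a constant $\beta>0$ such that*

1. *$E\|X\|\le2r_0+o(1)$;*
2. *$\Pr\{\psi(Z)\le2\beta\}\le e^{-n/C}$;*
3. *$E[|T(Z)|^{2l};\ \psi(Z)>2\beta]\le(C\varepsilon)^{2l}$.*

We also consider a sample whose size $N$ is Poisson with mean $n$. For vector-valued functions of this sample, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$. Define

$$B(\mathcal I)=\frac1n\sum_{i\in\mathcal I}w_iw_i',\qquad(\mathcal AF)(\mathcal I)=\frac1n\sum_{i\in\mathcal I}w_iw_i'F(\mathcal I\setminus\{i\})-F(\mathcal I).$$

We use the following standard facts (see Last, 2016). The space $L^2$ is the orthogonal sum of the chaoses $\mathcal H_h$. They consist of the multiple integrals $I_h(f)$, with $\|I_h(f)\|^2=h!\|f\|^2_{L^2((nP)^h)}$ for symmetric $f$. Let $\mathcal N$ multiply $\mathcal H_h$ by $h$, and let $F^+$ be the value of $F$ after an independent observation $w$ is added. Then

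$$\begin{gathered}nE|F^+-F|^2=\langle F,\mathcal NF\rangle,\\ \langle G,(I+\mathcal A)F\rangle=E[(w'G^+)(w'F)],\qquad\langle G,BF\rangle=E[(w'G^+)(w'F^+)].\end{gathered}\tag{D.1}$$

The entries of $\mathcal A$ are commuting creation operators: $\mathcal A_{ab}I_h(f)=I_{h+1}(n^{-1}w_aw_b\otimes f)$. The product formula for multiple integrals gives

$$B=I+\mathcal A+\mathcal A^*+\mathcal D,\qquad0\preceq\mathcal D\preceq2n^{3/5}\mathcal N.\tag{D.2}$$

Here $\mathcal D$ preserves each chaos, and $\langle F,\mathcal DF\rangle=E\{w'(F^+-F)\}^2$.

For a constant real matrix $Q$ with $d$ columns and $\|Q\|\le1$, put

$$B_Q=I+Q(B-I)Q',\qquad\mathcal L_Q=I+Q\mathcal AQ',\qquad\mathcal E_Q=I-\eta B_Q^{-1}\mathcal L_Q.$$

Let $m=\lfloor\gamma n\rfloor$ for a small constant $\gamma>0$, and let $\mathcal H=\bigoplus_{h\le m}\mathcal H_h$. Let $\tilde{\mathcal A}$ and $\tilde B$ be the compressions of $\mathcal A$ and $B$ to $\mathcal H$. A tilde on any other operator means that it is formed from $\tilde{\mathcal A}$ and $\tilde B$, with inverses taken on $\mathcal H$. Write $\|F\|_{(\vartheta)}=\|e^{\vartheta\mathcal N}F\|$. The next lemma is proved in Appendix F.

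**Lemma D.2** *Under the assumptions of Lemma A.1, for every sufficiently small $\gamma$ there are constants $\theta>0$ and $b\in(0,1)$ such that, for all $Q$ and $F\in\mathcal H$:*

1. *$\|\mathcal AF\|\le2\|F\|$, and $\tilde B_Q^{-1}$ and $\tilde{\mathcal L}_Q^{-1}$ are bounded by $C$ in each norm $\|\cdot\|_{(\vartheta)}$ with $0\le\vartheta\le\theta$;*
2. *$\Pr\{\lambda_{\min}(B)\le b\}\le e^{-n/C}$;*
3. *$\|\tilde{\mathcal E}_Q^tF\|\le Cn\min\{\|F\|,\ e^{-n^{1/8}}\|F\|_{(\theta)}\}$.*

*Step 1: standardization.* Fix $u=Lw$, and let $\Phi=LL'$ have eigenvalues $\varphi_a$ and unit eigenvectors $e_a$. With $Q=(\Phi+sI)^{-1/2}L$, the matrices $(\Phi+sI)^{1/2}G_{s,h}(\Phi+sI)^{1/2}$ obey the recursion (5) with $B_Q$ and $\mathcal L_Q$. Moreover,

$$|Q'e_a|^2=\frac{\varphi_a}{\varphi_a+s},\qquad\log\varphi_a=\int_0^\infty\Big(\frac1{1+s}-\frac1{\varphi_a+s}\Big)ds.$$

Solving the recursion, we obtain

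$$(\Lambda-\log\det\Phi)F=\int e_a'\Big\{\mathcal E_Q^tB_Q^{-1}Q(B-I)+\eta\sum_{h<t}\mathcal E_Q^hB_Q^{-1}Q\mathcal A\Big\}vF\,d\Xi.\tag{D.3}$$

Here $v=Q'e_a/|Q'e_a|$, and $\Xi$ is the measure on pairs $(a,s)$ with density $\varphi_a^{1/2}(\varphi_a+s)^{-3/2}$. Its mass is $2\dim u\le2d$, whatever $\Phi$ is. Since $\delta_j=\sum_i\sigma_i\log\det(L_iL_i')$, the operator $\mathcal T=\Delta-\delta_j$ is a signed sum of four operators (D.3).

*Step 2: compression.* Return to the sample of size $n$. Let $\Omega$ be the event that $\lambda_{\min}(B)>b$ on every subsample with at most $lt$ observations removed. For $h\le lt$, put

$$[F]_h=E\Big[1_\Omega\max_{\#\mathcal I\ge n-h}|F(\mathcal I)|\Big].$$

Because $lt\log n=o(n)$, there are $e^{o(n)}$ such subsamples, and each of their sizes has Poisson probability $e^{-o(n)}$. Hence $P(\Omega^c)\le e^{-n/C}$ and $[F]_h\le e^{o(n)}\|F\|$. On $\Omega$, all the required integrals (D.3) converge absolutely. Pointwise bounds give

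$$[\mathcal AF]_h\le n^2[F]_{h+1},\qquad[BF]_h\le n^2[F]_h,\qquad[B_Q^{-1}F]_h\le n^2[F]_h.$$

The three tilde versions have norms at most $n^2$ with respect to $\|\cdot\|_{(\theta)}$. If $F\in\mathcal H$ has component $F_m$ in $\mathcal H_m$, then

$$(\mathcal A-\tilde{\mathcal A})F=(B-\tilde B)F=\mathcal AF_m,\qquad\|\mathcal AF_m\|\le2e^{-\theta m}\|F\|_{(\theta)}.$$

Also $B_Q^{-1}-\tilde B_Q^{-1}=-B_Q^{-1}Q(B-\tilde B)Q'\tilde B_Q^{-1}$. Thus, on $F\in\mathcal H$, each of $\mathcal A$, $B$ and $B_Q^{-1}$ differs from its tilde version by at most $e^{-\theta m+o(n)}\|F\|_{(\theta)}$ in $[\cdot]_h$.

Expand the powers of $\mathcal E_Q$ in (D.3). For $i\le l$, this writes $\mathcal T^i$ as a signed mixture, of total mass $e^{o(n)}$, of products of $O(lt)$ factors. Each factor is a constant contraction or one of the three operators, and at most $lt$ factors equal $\mathcal A$. Replacing the factors one at a time from the right gives

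$$[\mathcal T^i1-\tilde{\mathcal T}^i1]_0\le n^{O(lt)}e^{-\theta m+o(n)}\le e^{-n/C}.\tag{D.4}$$

*Step 3: the limit of the iteration.* On $\mathcal H$ we have $\eta\sum_{h<t}\tilde{\mathcal E}_Q^h\tilde B_Q^{-1}=(I-\tilde{\mathcal E}_Q^t)\tilde{\mathcal L}_Q^{-1}$. So the expression in braces in the tilde version of (D.3) equals

$$\tilde{\mathcal L}_Q^{-1}Q\tilde{\mathcal A}+\tilde{\mathcal E}_Q^t\{\tilde B_Q^{-1}Q(\tilde B-I)-\tilde{\mathcal L}_Q^{-1}Q\tilde{\mathcal A}\}.$$

Define $\mathcal T_\infty$ by keeping only the first term. By Lemma D.2,

$$\|\tilde{\mathcal T}F\|\le n^C\|F\|,\quad\|\mathcal T_\infty F\|_{(\theta)}\le n^C\|F\|_{(\theta)},\quad\|(\tilde{\mathcal T}-\mathcal T_\infty)F\|\le n^Ce^{-n^{1/8}}\|F\|_{(\theta)}.$$

Telescoping, and using $l\log n=o(n^{1/8})$, we get

$$\|\tilde{\mathcal T}^i1-\mathcal T_\infty^i1\|\le\exp(-n^{1/8}/2).\tag{D.5}$$

For a small symmetric matrix $H$,

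$$\int e_a'(I+QHQ')^{-1}QHv\,d\Xi=\log\det(\Phi+LHL')-\log\det\Phi.$$

The entries of $\tilde{\mathcal A}$ commute, and any product of $m+1$ of them vanishes. Comparing Taylor coefficients, we conclude that $\mathcal T_\infty^i1=f_i(\mathcal A)1$, where $f_i$ is the Taylor polynomial of $T^i$ of degree $m$.

*Step 4: Gaussian comparison.* Let $f$ be a homogeneous polynomial of degree $h$. Then $f(\mathcal A)1\in\mathcal H_h$, and

$$\varrho^{2h}\|f(\mathcal A)1\|^2=E|f(Z)|^2.$$

Indeed, both inner products of two monomials are given by the permanent of the covariances of their factors. This is the Segal–Bargmann isometry (see Janson, 1997). Different degrees are orthogonal on both sides, and $h+1\le C\varrho^{2h}$. So $F=f_i(\mathcal A)1$ satisfies

$$\langle F,(I+\mathcal N)F\rangle\le CE|f_i(Z)|^2.\tag{D.6}$$

Let $\mathcal G=\{\psi(Z)>2\beta\}$. Parseval's identity on each circle $\{\zeta Z:|\zeta|=1\}$ gives

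$$E[|f_i(Z)|^2;\mathcal G]\le E[|T(Z)|^{2i};\mathcal G]\le(C\varepsilon)^{2i}.$$

By Gaussian hypercontractivity, $E[|f_i(Z)|^2;\mathcal G^c]\le3^m\Pr(\mathcal G^c)^{1/2}E|f_i(Z)|^2$. For small $\gamma$, the factor in front is at most $1/2$. Therefore $E|f_i(Z)|^2\le2(C\varepsilon)^{2i}$.

It remains to condition on $N=n$. Let $\Psi(h)=E[F^2\mid N=h]$. Every integer in $[n,n+\sqrt n]$ has Poisson probability at least $1/(C\sqrt n)$. Hence $\Psi(h)\le C\|F\|^2$ for one of these integers. Summing the increments of $\Psi$ between $n$ and that integer, and using (D.1), we get

$$\Psi(n)\le C\|F\|^2+C\sqrt n\,E|(F^+)^2-F^2|\le C\langle F,(I+\mathcal N)F\rangle\le(C\varepsilon)^{2i}.$$

Conditioning on $N=n$ enlarges (D.5) by a factor of at most $C\sqrt n$. The errors in (D.4) and (D.5) are thus smaller than $n^{-l}\le\varepsilon^i$. This proves Lemma A.1.

### E. Proof of Lemma D.1

We use Theorem 2.1 of Bandeira *et al.* (2023). Let $Y=A_0+\sum_\nu g_\nu A_\nu$, with Hermitian $d\times d$ coefficients, $d\ge2$, and independent standard normal $g_\nu$. Let $Y_{\rm free}=A_0\otimes1+\sum_\nu A_\nu\otimes s_\nu$, with free semicircular $s_\nu$. Put

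$$\sigma^2=\Big\|\sum_{\nu\ge1}A_\nu^2\Big\|,\qquad\sigma_*^2=\sup_{|a|=|b|=1}\sum_{\nu\ge1}|a^*A_\nu b|^2,$$

and let $v^2$ be the largest eigenvalue of the covariance matrix of the entries of $Y$. The theorem states that, with probability at least $1-e^{-h^2}$, every eigenvalue of $Y$ lies within

$$C_0\{(v\sigma)^{1/2}(\log d)^{3/4}+\sigma_*h\}\tag{E.1}$$

of the spectrum of $Y_{\rm free}$, where $C_0$ is universal.

Expand $X=\sum_\nu g_\nu A_\nu$ along the eigenvectors of its covariance operator, in decreasing order of the eigenvalues. By (A.2), $\sigma\le C$ and $\sigma_*\le Cn^{-1/2}$. In particular, $X$ is a $Cn^{-1/2}$-Lipschitz function of $(g_\nu)$ in the operator norm. The squares of the eigenvalues sum to $n^{-2}E(w'\tilde w)^4\le C$.

Split $X=X^\flat+X^\sharp$, where $X^\flat$ contains the terms with $\nu\le\sqrt n$. Then $E\|X^\flat\|=O(n^{-1/4})$, and $X^\sharp$ has $v=O(n^{-1/8})$. For $X^\sharp$, the first term of (E.1) is therefore $o(1)$.

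*Part 1.* Put $\kappa_0=\kappa/3$, and let $\Pi$ be a projection of rank $h$. Apply (2) in the random direction $\Pi g$, with $g$ standard normal, and average over $g$. This gives

$$E|\Pi(w-Ew)|^4\le\kappa_0h(h+2).$$

Hence $(E|\Pi w|^4)^{1/4}\le1+\kappa_0^{1/4}(h+1)^{1/2}$. Taking $h=d-1$ also gives $\mathrm{Var}|w|^2\le(\kappa_0-1)d^2+2d$.

Let $V=n^{-1}E[|w|^2ww']$. By (A.1) and the Cauchy–Schwarz inequality,

$$n\|V\|\le d\Big\{1+\sqrt{3(\kappa_0^2-1)}\Big\}+O(\sqrt d)\le2\kappa_0d+O(\sqrt d).$$

The last step uses $(2\kappa_0-1)^2-3(\kappa_0^2-1)=(\kappa_0-2)^2\ge0$. So $\|V\|\le2r_0^2+o(1)$.

Now let $\Pi$ project onto the leading $h=\min(d,\lceil n^{1/4}\rceil)$ eigenvectors of $V$. Any remaining eigenvalue is at most

$$\frac{\operatorname{tr}(\Pi V)}h\le\frac{(E|w|^4\,E|\Pi w|^4)^{1/2}}{nh}\le r_0^2+o(1).$$

Take $Y_0=r_0^{-1}(I+n^{1/4}\Pi)$. Since $\|E[|\Pi w|^2ww']\|\le Ch$,

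$$Y_0^{-1}+\sum_{\nu>\sqrt n}A_\nu Y_0A_\nu\preceq Y_0^{-1}+V/r_0+O(n^{-1/2})I\preceq\{2r_0+o(1)\}I.$$

The last bound is checked separately on the range and the kernel of $\Pi$.

Let $\ell_\nu$ be creation operators for an orthonormal family on a full Fock space, and put $\mathsf L=\sum_{\nu>\sqrt n}A_\nu\otimes\ell_\nu$. As in Lehner (1999), every unit vector $f$ satisfies

$$2|\langle f,\mathsf Lf\rangle|\le\langle f,Y_0^{-1}f\rangle+\langle\mathsf Lf,Y_0\mathsf Lf\rangle\le2r_0+o(1).\tag{E.2}$$

We may take $s_\nu=\ell_\nu+\ell_\nu^*$, so $X^\sharp_{\rm free}=\mathsf L+\mathsf L^*$ has norm at most $2r_0+o(1)$. Integrating the tail bound (E.1) proves part 1.

*Part 2.* For two semicircular families indexed by 1 and 2,

$$\frac{s_{\nu1}+\sqrt{-1}s_{\nu2}}{\sqrt2}=\ell_{\nu+}+\ell_{\nu-}^*,\qquad\ell_{\nu\pm}=\frac{\ell_{\nu1}\pm\sqrt{-1}\ell_{\nu2}}{\sqrt2}.$$

The $\ell_{\nu\pm}$ are again creation operators for an orthonormal family. Put $\mathsf L_\pm=\sum_{\nu>\sqrt n}P_iA_\nu P_i\otimes\ell_{\nu\pm}$. Then $\mathsf L_-^*\mathsf L_+=0$, and the free version of $I+\zeta P_iZ^\sharp P_i$ factors as

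$$(I+\varrho\zeta\mathsf L_-^*)(I+\varrho\zeta\mathsf L_+).$$

By (E.2), its inverse has norm at most $(1-\varrho r)^{-2}$ for $|\zeta|\le1$.

Apply (E.1) to the Hermitian dilation of $I+\zeta P_iZ^\sharp P_i$, taking $h$ to be a small multiple of $\sqrt n$. The smallest singular value exceeds $(1-\varrho r)^2/2$, except with probability $e^{-n/C}$. By Gaussian concentration, $\|Z\|\le C$ and $\|Z^\flat\|\le(1-\varrho r)^2/8$ outside a further event of exponentially small probability. A union bound over $i$ and a fixed finite net of values of $\zeta$ proves part 2.

*Part 3.* Let $\phi=\min\{1,(\psi/\beta-1)_+\}$. Let $f$ be holomorphic on $\{\psi>0\}$, with values in a Hilbert space and $f(0)=0$. Rotation invariance gives $E[\phi f(Z)]=0$. The gradient of $f$ with respect to the underlying standard normal variables satisfies

$$|\nabla f|^2=\varrho^2n^{-1}E_w|df[ww']|^2.$$

The gradient of $\phi$ vanishes outside an event of probability $e^{-n/C}$, and every function below is at most $n^C$ on the support of $\phi$. Terms containing $\nabla\phi$ thus have $L^{2l}$ norm at most $n^{-2}$, and they are absorbed in the bounds below. The Gaussian Poincaré inequality gives

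$$E|\phi f|^2\le Cn^{-1}E\big[\phi^2E_w|df[ww']|^2\big]+n^{-3}.\tag{E.3}$$

Put $\Pi=P_1-P_0$. By (A.3),

$$\begin{gathered}M=R_3M_0R_2'+R_3K_1R_0'+R_3K_0'R_2',\\ K_1=(P_3-P_1)ZR_1\Pi,\qquad K_0=(P_2-P_0)ZR_0\Pi.\end{gathered}$$

We have $\|dK_1[ww']\|_F=|(P_3-P_1)R_1'w|\,|\Pi R_1'w|$, and similarly for $K_0$. So (A.2) and (E.3) give $E\|\phi K_i\|_F^2\le Ckk'/n$. Consequently,

$$E\|\phi M\|_F^2\le C(\tau_j^2+kk'/n).\tag{E.4}$$

Next, put $g_i=w'G_i\tilde w$. Then

$$-w'\,dM[\tilde w\tilde w']\,w=\sum_i\sigma_ig_i^2=-2(g_1-g_0)(g_2-g_0)+(w'M\tilde w)(g_1+g_2-g_0+g_3).$$

On the support of $\phi$, (A.2) and (A.3) bound the mean square of this expression over $(w,\tilde w)$ by $C(kk'+d\|M\|_F^2)$. Apply (E.3) to $M-M_0$ with the seminorm $\|\cdot\|_w$. Together with (E.4) and $\|M_0\|_w\le C\tau_j$, this gives

$$E\|\phi M\|_w^2\le C(\tau_j^2+kk'/n).$$

By (A.2) and (A.4), $\|\phi M\|_w$ is a $Ckn^{-1/2}$-Lipschitz function of the underlying normal variables. Its $L^{2l}$ norm is therefore at most

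$$C\big(\tau_j+\sqrt{kk'/n}+k\sqrt{l/n}\big).$$

Finally, $|\nabla T|=\varrho n^{-1/2}\|M\|_w$. The Gaussian inequality $\|f-Ef\|_{L^{2l}}\le C\sqrt l\,\|\nabla f\|_{L^{2l}}$ (Pisier, 1986) now gives $\|\phi T\|_{L^{2l}}\le C\varepsilon$. Since $\phi=1$ on $\{\psi>2\beta\}$, part 3 follows.

### F. Proof of Lemma D.2

*Part 1.* Map each Poisson integral $I_h(f)$ to the Gaussian multiple integral with the same kernel. This map is an isometry. By the Gaussian product formula, it turns $\mathcal A+\mathcal A^*$ into multiplication by $X$.

Let $F$ have norm one and order at most $m+1$, and let $\hat F$ be its image. The Gaussian logarithmic Sobolev inequality gives $\mathrm{Ent}(|\hat F|^2)\le2(m+1)$. Also $\log Ee^{h(\|X\|-E\|X\|)}\le Ch^2/n$. By the entropy inequality, optimized over $h$,

$$2|\langle F,\mathcal AF\rangle|\le E[|\hat F|^2\|X\|]\le E\|X\|+C\sqrt{(m+1)/n}\le2r,\tag{F.1}$$

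provided that $\gamma$ is small. Apply (F.1) to the normalized sum of unit vectors in two consecutive chaoses. It follows that $\|\mathcal AF\|\le2r\|F\|$ on $\mathcal H$.

Write $\|F\|_Q^2=\langle F,B_QF\rangle$. By (F.1), (D.1) and the Cauchy–Schwarz inequality, for $F,G\in\mathcal H$,

$$\langle F,\mathcal L_QF\rangle\ge(1-r)\|F\|^2,\qquad|\langle G,\mathcal L_QF\rangle|\le\|G\|_Q\|F\|.\tag{F.2}$$

Hence $\tilde B_Q\succeq(1-r)^2I$. Put $b=(1-r)^2/2$.

We now use the weighting device of Combes and Thomas (1973). Conjugation by $e^{\vartheta\mathcal N}$ multiplies $\tilde{\mathcal A}$ by $e^\vartheta$ and $\tilde{\mathcal A}^*$ by $e^{-\vartheta}$, and it leaves $\mathcal D$ unchanged. By (D.2), it changes $\tilde B_Q$ and $\tilde{\mathcal L}_Q$ by at most $4(e^\vartheta-1)$ in norm. Choose $\theta$ with $4(e^\theta-1)\le b/2$. Then $\tilde{\mathcal L}_Q^{-1}$ and $(\tilde B_Q-\lambda)^{-1}$, for $0\le\lambda\le b$, are bounded by $2/b$ in all the stated norms.

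*Part 2.* Tropp (2025) also uses the matrix $X$ to bound the smallest eigenvalue. For normal data his comparison is effective when $n>4d$, whereas we need the whole range (3).

Put $h=e^{-\theta m}$. For $\lambda\in[0,b]$, apply $(\tilde B-\lambda)^{-1}$ to the columns of the constant matrix $I_d$, and call the result $G$. Then

$$(B-\lambda)G=I+\mathcal AG_m,\qquad E\|G\|_F^2\le Cd,\qquad E\|\mathcal AG_m\|_F^2\le Cdh^2.$$

If $B$ has an eigenvalue within $h$ of $\lambda$, multiplication by its eigenvector shows that $1\le\|\mathcal AG_m\|_F+h\|G\|_F$. This event has probability at most $Cdh^2$. Covering $[0,b]$ by $O(1/h)$ values of $\lambda$ gives $\Pr\{\lambda_{\min}(B)\le b\}\le Cde^{-\theta m}$.

*Part 3.* Write $\mathcal K=\tilde B_Q^{-1}\tilde{\mathcal L}_Q$ and $\mathcal E=I-\eta\mathcal K$. By (F.2), $\|\mathcal KF\|_Q\le\|F\|$. Since $\eta\le1-r$,

$$\|\mathcal EF\|_Q^2\le\|F\|_Q^2-\eta(1-r)\|F\|^2.\tag{F.3}$$

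We also have $(1-r)\|F\|\le\|F\|_Q\le n\|F\|$. This proves the first bound in part 3.

For the second bound, note that

$$\|F\|_Q^2=\langle F,\tilde{\mathcal L}_Q\mathcal K^{-1}F\rangle\le3\|F\|\,\|\mathcal K^{-1}F\|.$$

Apply this to $F,\mathcal EF,\dots,\mathcal E^{h-1}F$ and sum. By (F.3) and the Cauchy–Schwarz inequality,

$$\|\mathcal E^hF\|_Q^2\le\frac{C}{\eta h}\|F\|_Q\|\mathcal K^{-1}F\|_Q.\tag{F.4}$$

Let $J=\lceil n^{1/8}\rceil$. By (D.2) and part 1, for $\theta/J\le\vartheta\le\theta$,

$$\|\mathcal K^{-1}F\|_{(\vartheta-\theta/J)}\le K\|F\|_{(\vartheta)},\qquad K=Cn^{3/5}J.$$

Thus $\|\mathcal K^{-i}F\|_Q\le nK^i\|F\|_{(\theta)}$ for $i\le J$. Choose $h=O(K/\eta)$ so that the coefficient in (F.4) is at most $e^{-2}/K$. The operators $\mathcal E$ and $\mathcal K$ commute, so induction on $a$ gives

$$\|\mathcal E^{ah}\mathcal K^{-i}F\|_Q\le ne^{-a}K^i\|F\|_{(\theta)}\qquad(a+i\le J).$$

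Take $a=J$ and $i=0$. Since $Jh=O(n^{17/20}\log n)\le t$, the second bound follows from (F.3).
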